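# The Limits of Best-Arm Adaptivity in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Luo (2018) bounded the regret in $K$-armed adversarial bandits by the variance or the path-length of the best arm alone, using a learning rate tuned to that quantity. We determine, up to a universal constant factor, which bounds of this kind a single algorithm can guarantee. Let $f$ be nondecreasing with $f(0)\ge K\ln T$. Let $X$ be the variance, the first-order path-length or the second-order path-length of the best arm. Against oblivious adversaries, regret $O(f(X))$ is achievable if and only if
$$K\int_0^T\frac{dq}{f(q)}=O(f(0)).$$
For the first-order path-length against adaptive adversaries, we give a much stricter test that is also necessary and sufficient. Consequences include: 1) the bound $K\ln T/\eta+\eta X$ holds for all three measures, and its logarithm is necessary; 2) against adaptive adversaries, a known path-length bound $v$ costs $\Theta(K\sqrt{v\ln T})$; 3) against these adversaries, underestimating $v$ by a constant factor can force regret $T^{0.99}$.

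The lower bounds come from one instance on which the exploration costs of all regret scales add up. The matching algorithms give each arm a regularizer that grows as the arm is seen to vary.

## 1 Introduction

In the adversarial multi-armed bandit problem (Auer et al., 2002), the minimax regret with $K$ arms and $T$ rounds is $\Theta(\sqrt{KT})$. Wei and Luo (2018) showed that one can do much better when the best arm is stable, however the other arms behave. If the best arm has variance $Q$, their Theorem 4 gives regret
$$O\Big(\frac{K\ln T}{\eta}+\eta Q+K\ln^2T\Big)\tag{1}$$
for any learning rate $\eta\le1/162$. If it has first-order path-length $V$, their Theorem 5 gives $\tilde O(K\sqrt V+K)$, provided that $V$ is known. They asked whether the tuning can be avoided, whether the dependence on $K$ can be improved, and whether $V$ can be replaced by the second-order path-length.

These questions are cases of a more general one: for which functions $f$ can one algorithm have regret at most $f(X)$ on every instance, where $X$ measures the variation of the best arm? We answer it for all $f$ with $f(0)\ge K\ln T$, an additive term that both bounds above already contain. Table 1 lists examples.

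- **An integral test.** Against oblivious adversaries, the answer depends only on $\int_0^T dq/f(q)$ and $f(0)$. It is the same for the variance and for both path-lengths. (Section 3)
- **The logarithm in (1) is necessary.** It enters Wei and Luo's proof through the log-barrier regularizer, but no algorithm avoids it. (Section 3.1)
- **A second test for adaptive adversaries.** For the first-order path-length, the integral is replaced by the value of an explicit convex program. (Section 4)
- **A threshold.** Suppose an algorithm has regret $B$ when the best arm is constant. An adaptive adversary with path-length $v$ can then force regret $\Omega\big(\frac{KT}{B}e^{-O(B^2/(K^2v))}\big)$. This is tight up to the constants. (Section 4.1)

For example, take two arms and an algorithm with regret $O(\ln T)$ whenever the best arm is constant. Against oblivious adversaries, it can have regret $O(\ln T+V)$ for every $V$. Against some adaptive adversary with $V=O(\ln T)$, it must have regret $\Omega(T^{0.99})$.

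**Related work.** With full information, Chen et al. (2021) removed the tuning from the best-expert bounds of Steinhardt and Liang (2014). They also observed, using Bubeck et al. (2017), that a bandit algorithm cannot have regret $\tilde O(\sqrt{K\sum_t\ell_{t,i}^2})$ against every arm $i$. Ye et al. (2025) rule out stochastic bounds that scale only with the variance of the optimal actions. It was therefore known that adaptation has a price. Our contribution is to determine that price for every shape of bound. Related trade-offs for an unknown range or moment bound are due to Hadiji and Stoltz (2023) and Genalti and Metelli (2026).

The closest lower bound is that of Lattimore (2015): regret $B$ against one arm forces regret $\Omega(KT/B)$ against another. A single phase of our construction is essentially his argument. It yields $f(0)f(q)=\Omega(Kq)$, which is not sufficient for achievability and misses the logarithm in (1). Geometrically growing phases were used by Auer and Chiang (2016) for a best-of-both-worlds lower bound.

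Bubeck et al. (2019) introduced the adaptive adversary that redraws a loss only after it has been observed. They used it to prove an $\Omega(\sqrt{KV_1})$ lower bound, where $V_1$ is the sum of all arms' path-lengths. We use their device, and we strengthen that bound by the optimal factor $\sqrt{\ln T}$. They also proposed offsetting estimation variance by favoring an arm that has just done well. Zhang (2026) showed that their algorithm has a second-order path-length bound. The upper bounds in both papers depend on the variation of all arms. Our comparison blocks in Section 3 are a variant of the same idea.

Our algorithms also use optimistic updates (Rakhlin and Sridharan, 2013), correction terms and last-observed predictions (Wei and Luo, 2018), the square-root regularizer (Audibert and Bubeck, 2009), and an added log-barrier for stability (Bubeck et al., 2018; Pogodin and Lattimore, 2019).

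## 2 Problem Setup and Overview

Let $K\ge2$ and $T\ge3$. In round $t$ the learner picks $i_t\in[K]$ while the adversary picks $\ell_t\in[-1,1]^K$. The learner observes only $\ell_{t,i_t}$. An *oblivious* adversary fixes the losses in advance, and an *adaptive* one may use the learner's past actions. Write
$$\mathrm{Reg}_T(i)=\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}),\qquad \mathrm{Reg}_T=\mathrm{Reg}_T(i^*),$$
where $i^*$ is the arm with the least total loss.

**Notation.** Let $\ell_0=\mathbf 0$, and let $\mu_i$ be the average loss of arm $i$. Its variance and its first- and second-order path-lengths are
$$Q_i=\sum_{t=1}^T(\ell_{t,i}-\mu_i)^2,\qquad V_i=\sum_{t=1}^T|\ell_{t,i}-\ell_{t-1,i}|,\qquad P_i=\sum_{t=2}^T(\ell_{t,i}-\ell_{t-1,i})^2 .$$
They satisfy $P_i/4\le\min\{Q_i,V_i,T\}$. The probability simplex is $\Delta_K$, with vertices $\mathbf e_i$. Hidden constants are universal unless stated otherwise.

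A *profile* is a nondecreasing function $f:[0,\infty)\to(0,\infty]$ with $K\ln T\le f(0)<\infty$. It may depend on $K$ and $T$. Given $f$, we set
$$B=f(0),\qquad R_j=4^jB,\qquad F_j=\sup\{q\ge0:f(q)\le R_j\}\qquad(j\ge0).$$

- For $X\in\{Q,V,P\}$, the profile is *$X$-achievable* if some algorithm has $\mathbb E[\mathrm{Reg}_T]\le f(X_{i^*})$ on every fixed loss sequence.
- It is *adaptively achievable* if some algorithm has $\mathbb E[\mathrm{Reg}_T]\le f(v)$ for every $i$, every $v$, and every adaptive adversary under which $i^*=i$ and $V_i\le v$ almost surely.

These are weak requirements, which makes the lower bounds stronger. Our upper bounds hold against every arm, whether or not it is best.

**Table 1.** Examples of the two tests. Here $X$ is any of $Q_{i^*},V_{i^*},P_{i^*}$. Corollaries 4, 6 and 7 give the parameter ranges.

| Adversary | Requested regret | Best possible |
|---|---|---|
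| oblivious | $O(B+\eta X)$ | $B=\Theta(K\ln T/\eta)$ |
| oblivious | $A\sqrt{K(K+X)}$ | $A=\Theta((T/K)^{1/4}+\ln T)$ |
| oblivious | $O(B(1+z)\ln^p(e+z))$, $z=KX/B^2$ | possible for all $T$ exactly when $p>1$ |
| adaptive | $O(B)$ if $V_{i^*}=0$, and $O(R)$ if $V_{i^*}\le v$ | $R=B+\frac{KT}Be^{-\Theta(B^2/(K^2v))}$ |
| adaptive | $B$ if $V_{i^*}\le v$ | $B=\Theta(K\sqrt{v\ln T}+K\ln T)$ |

### 2.1 Lower Bound Overview

Arm 1 has loss zero, and the other arms are noisy and slightly worse. Phase $j$ lasts $n_j$ rounds and has a gap of order $R_j/n_j$. Reversing one arm's gap in phase $j$ would erase its deficit from all earlier phases. To keep its regret below $R_j$ in that case, the learner must test the arm again in phase $j$. The test takes about $(n_j/R_j)^2$ pulls and costs about $n_j/R_j$. All these costs are paid on one instance whose best arm is constant.

An oblivious adversary must vary the arm in all $n_j$ rounds. An adaptive one needs to vary it only during the test. This is the difference between the two cases below.

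**Lemma 1.** *Let $f$ be a profile, and let $n_0,\dots,n_L$ be nonnegative integers with sum less than $T/2$. Suppose that either*

*(a) $f$ is $X$-achievable for some $X\in\{Q,V,P\}$, and $f(\sum_{k\le j}n_k)\le R_j$ for all $j\le L$; or*

*(b) $f$ is adaptively achievable, and $f(\sum_{k\le j}(n_k/R_k)^2)\le R_j$ for all $j\le L$.*

*Then $\sum_jn_j/R_j=O(B/K)$.*

### 2.2 Algorithm Overview

Each arm $i$ has a *level* $j(i)$, which starts at $0$ and never decreases. The algorithm aims for regret $O(R_j)$ against arms at level $j$. Such an arm has the regularizer
$$\psi_j(x)=\alpha\ln(1/x)+\sum_{k\le j}\phi_k(x).$$
Each $\phi_k$ is nonnegative, convex and continuous on $[0,\infty)$. On $(0,\infty)$, we require $\phi_k''(x)$ to be nonincreasing and $x^2\phi_k''(x)$ to be nondecreasing.

> **Algorithm 1.** For steps $s=1,\dots,n$:
> 1. Let $\Psi_s(w)=\sum_i\psi_{j(i)}(w_i)$, and choose a prediction $m_s$.
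> 2. Compute $w_s=\arg\min_{w\in\Delta_K}\{\langle w,m_s+\sum_{r<s}g_r\rangle+\Psi_s(w)\}$.
> 3. Draw $I\sim w_s$. Play and compute a number $\xi_s$ by Option I (Section 3) or Option II (Section 4).
> 4. Set $g_s=m_s+\xi_s\mathbf e_I/w_{s,I}$, and update the level of $I$.

**Lemma 2.** *Suppose $|\xi_s|\le\alpha/2$ for all $s$. Then for every $u\in\Delta_K$ with positive coordinates,*
$$\sum_{s=1}^n\langle w_s-u,g_s\rangle\le\Psi_n(u)+\sum_{s=1}^nS_s,\qquad S_s=\frac{2\xi_s^2}{w_{s,I}^2\,\psi_{j(I)}''(w_{s,I})},$$
*where $I$ is the arm drawn at step $s$ and $j(I)$ is its level before the update.*

## 3 Oblivious Adversaries

Define
$$\Lambda(f)=\int_0^T\frac{dq}{f(q)}.$$

**Theorem 3.** *There is a universal constant $C_0$ such that the following hold for every profile $f$.*

*(a) If $f$ is $X$-achievable for some $X\in\{Q,V,P\}$, then $K\Lambda(f)\le C_0B$.*

*(b) If $K\Lambda(f)\le B$, then Algorithm 1 with Option I has $\mathbb E[\mathrm{Reg}_T(i)]=O(f(P_i/4))$ for every arm $i$ and every fixed loss sequence.*

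Since $\Lambda(Af)=\Lambda(f)/A$, the two parts match. For each of the three measures, the least $A\ge1$ that makes $Af$ achievable is
$$\Theta\Big(1+\sqrt{K\Lambda(f)/B}\Big).\tag{2}$$

**Option I.** Set $\alpha=576$, $m_s=\mathbf 0$, and
$$q_j=\max\{\min\{F_j,T\},\ B^2/K,\ R_j\},\qquad b_j=\frac{q_j}{R_j},\qquad \phi_j(x)=2\alpha\big(\sqrt{R_jx}-\sqrt{b_j}\big)^2 .$$
The term $\phi_j$ costs $O(R_j)$ if the arm is the comparator, and only $O(b_j)$ otherwise.

A step is a block of three rounds, with loss vectors $\ell,\ell',\ell''$. At most two rounds are left over, and they are played arbitrarily. Dropping the index $s$, let
$$d_i=(\ell'_i-\ell_i)^2+(\ell''_i-\ell'_i)^2,\qquad \gamma_i=\frac1{1+\sqrt{q_{j(i)}w_i}}.$$
A fair coin decides the type of the block.

- *Repetition block.* Play $I$ three times. Set
$$c_I=\frac{d_I}{\max\{w_I,1/R_{j(I)}\}},\qquad \xi=2(\ell'_I+\ell''_I-2\ell_I)+\frac{w_Ic_I}{b_{j(I)}}.$$
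Raise $j(I)$ by one if the values $c_I$ collected by this arm at its current level sum to at least $16q_{j(I)}$.
- *Comparison block.* Draw $J\sim w$ independently. Play $I$, then $J$, and let $\delta=\ell_I-\ell'_J$. In the third round, play $I$ with probability $\frac12-\frac{\gamma_I\delta}4$ and $J$ otherwise. Set $\xi=6\delta$.

The number $\delta$ can be large even when both arms are constant. In that case the third round gains enough to pay for the variance that $\delta$ causes.

### 3.1 Variance and Path-length Bounds

**Corollary 4.** *The following hold for each $X\in\{Q,V,P\}$.*

1. *If the profile $B+\eta q$ is $X$-achievable, then $B\ge\frac{K}{(C_0+1)\eta}\ln\frac{\eta^2T}K$. Conversely, regret $O(K\ln T/\eta+\eta X_{i^*})$ is achievable for every $\eta\in(0,1]$.*
2. *For $T\ge K$, the least $A\ge\ln T$ that makes $A\sqrt{K(K+q)}$ achievable is $\Theta((T/K)^{1/4}+\ln T)$.*
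3. *Fix $p>0$, and let $f(q)=B(1+z)\ln^p(e+z)$ with $z=Kq/B^2$. A constant $A_p$ that makes $A_pf$ achievable for all $K$, $T$ and $B\ge K\ln T$ exists if and only if $p>1$.*

By the first item, the term $K\ln T/\eta$ in (1) is optimal whenever $\eta\ge T^{\epsilon}\sqrt{K/T}$ for a fixed $\epsilon>0$. The term $K\ln^2T$ can be dropped, and the same bound holds for both path-lengths.

The third item describes what a guess can achieve. With a guess $q$, the learner can have regret $O(\sqrt{Kq}+K\ln T)$ if the guess is correct. If the true value is $\kappa q$ with $\kappa\ge1$, the regret grows only by a factor $O(\kappa\ln^2(e\kappa))$.

## 4 Adaptive Adversaries

Define
$$\Gamma(f)=\sup\Big\{\sum_jb_j\ :\ \sum_jR_jb_j\le T,\quad f(b_0^2+\dots+b_j^2)\le R_j\ \text{ for all }j\Big\},$$
where the supremum is over finitely supported nonnegative sequences.

**Theorem 5.** *There is a universal constant $C_1$ such that the following hold for every profile $f$.*

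*(a) If $f$ is adaptively achievable, then $K\Gamma(f)\le C_1B$.*

*(b) If $K\Gamma(f)\le B$, then Algorithm 1 with Option II has $\mathbb E[\mathrm{Reg}_T(i)]=O(\mathbb E[f(V_i)])$ for every arm $i$ and every adaptive adversary.*

The two parts again match, because $\Gamma(Af)\le\Gamma(f)$ for $A\ge1$.

**Option II.** Let $L$ be the least $j\ge0$ with $R_j>KT/(2B)$, and put $F_{-1}=0$. Let $G$ be the greatest convex minorant of $j\mapsto F_j$ on $\{-1,\dots,L-1\}$. Set
$$b_{-1}=0,\qquad b_j=\sqrt{G(j)-G(j-1)}\quad(0\le j<L),\qquad b_L=B/K.$$
Appendix D shows that these numbers are finite and nondecreasing. With $\beta_j=b_j-b_{j-1}$, take $\alpha=4$ and
$$\phi_j(x)=\int_{\beta_j/R_j}^x\frac{\beta_j\,(x-y)}{y\,(y+\beta_j/R_L)}\,dy\qquad(\phi_j=0\text{ if }\beta_j=0).$$

A step is one round. Let $p_{t,i}$ be the last observed loss of arm $i$, or $0$ if there is none. Set
$$a_{t,i}=\frac{8K}{B}\mathbb 1\{j(i)=L\},\qquad m_t=p_t+a_t.$$
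Play $I$, set $\xi_t=\ell_{t,I}-p_{t,I}$, and add $|\xi_t|$ to a counter $W_I$ that starts at zero. The level of arm $i$ is the least $j\in\{0,\dots,L-1\}$ with $W_i\le F_j$, or $L$ if there is none.

### 4.1 The Cost of Underestimating the Path-length

**Corollary 6.** *There are universal constants $c,C>0$ such that every adaptively achievable profile satisfies*
$$f(v)\ge c\,\frac{KT}B\exp\Big(-\frac{CB^2}{K^2v}\Big)\qquad\text{for all }v>0 .$$
*Conversely, let $B\ge K\ln T$ and $v>0$. Some adaptively achievable profile is $O(B)$ at $0$ and $O\big(B+\frac{KT}Be^{-B^2/(K^2v)}\big)$ at $v$.*

Suppose an algorithm is tuned for $v$, so that $B=O(K\sqrt{v\ln T})$. At path-length $\kappa v$, its worst-case regret is $\Omega\big(\frac KB\,T^{1-O(1/\kappa)}\big)$. The bound in Wei and Luo's Theorem 5 similarly has a term that turns positive, with a coefficient as large as order $KT$, once $V_{i^*}$ exceeds the tuned value. Such a breakdown can be avoided against oblivious adversaries by Corollary 4. Against adaptive ones it cannot.

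### 4.2 Known Path-length

**Corollary 7.** *Let $0<v\le\sqrt T/K$. Let $\mathcal R(v)$ be the minimax regret over adaptive adversaries under which some fixed arm is almost surely best and has path-length at most $v$. Then*
$$\mathcal R(v)+K\ln T=\Theta\big(K\sqrt{v\ln T}+K\ln T\big).$$
*The lower bound holds even if every arm has path-length at most $v$.*

Thus a linear dependence on $K$ is necessary against adaptive adversaries, while $\sqrt K$ suffices in the leading term against oblivious ones. When $v$ exceeds a large multiple of $\ln T$, the last sentence gives a lower bound $\Omega(\sqrt{KV_1\ln T})$ for total path-length $V_1=Kv$. This matches the upper bounds of Wei and Luo (2018, Corollary 9) and Bubeck et al. (2019), including the logarithm.

## 5 Conclusions and Discussions

We characterized the achievable best-arm regret bounds for three measures of variation against oblivious adversaries, and for the first-order path-length against adaptive ones. Three cases are not covered: 1) bounds with $f(0)<K\ln T$, where the three measures may behave differently; 2) high-probability guarantees; 3) semi-bandits, where the test should depend on the action set.

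## Appendix A. Proof of Lemma 1

The indices with $n_j<96R_j$ contribute at most
$$\sum_{j\ge0}\min\{96,T/4^j\}=O(\ln T)=O(B/K).$$
Replace these $n_j$ by zero, which preserves the hypotheses. For each remaining index, define
$$\varepsilon_j=\frac{24R_j}{n_j}\le\frac14,\qquad N_j=\Big\lceil\min\Big\{\frac{n_j}4,\frac1{128\varepsilon_j^2}\Big\}\Big\rceil .$$
Each remaining index $j$ gets a phase of $n_j$ rounds. The phases run consecutively from round 1, in increasing order of $j$.

**The environments.** In $\mathcal E_0$, arm 1 has loss $0$, and every other arm has mean $\varepsilon_j$ in phase $j$. A *draw* for such an arm is an independent $\{\pm\frac12\}$-valued variable with the arm's current mean.

- In case (a), each arm $i\ge2$ receives a new draw in every round.
- In case (b), it receives a new draw at the start of phase $j$ and after each of its first $N_j-1$ pulls in that phase. After its $N_j$-th pull, its loss is set to its mean. Its loss does not otherwise change within the phase.

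For $i\ge2$, the environment $\mathcal E_{i,j}$ is the same, except that arm $i$ has mean $-\varepsilon_j$ in phase $j$ and the later phases are deleted.

In all these environments, each arm's current loss is either its mean or an unobserved draw. Its conditional expectation, given the learner's history and current action, is therefore its mean.

After the last phase, one designated arm has loss $0$ and all others have loss $1$. The designated arm is $1$ in $\mathcal E_0$ and $i$ in $\mathcal E_{i,j}$. The phases take fewer than $T/2$ rounds, during which any two losses differ by at most $1$. Hence the designated arm is surely the unique best arm. The final rounds contribute nonnegative regret.

**What achievability gives.** Fix an algorithm that achieves $f$. In $\mathcal E_0$ the best arm is identically zero, so the expected regret is at most $B$.

Now consider $\mathcal E_{i,j}$. In case (a), each of $Q_i,V_i,P_i$ is at most $\sum_{k\le j}n_k$. In case (b), an arm changes at most $N_k+1$ times in phase $k$, counting the start of the phase, and by at most $1$ each time. It changes once more after the last phase, by at most $3/2$. Since
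$$N_k+\tfrac52\le576/\varepsilon_k^2=(n_k/R_k)^2,$$
every arm has path-length at most $\sum_{k\le j}(n_k/R_k)^2$. The same bound, summed over all phases, holds in $\mathcal E_0$. In both cases the expected regret in $\mathcal E_{i,j}$ is at most $R_j$.

**Every arm is tested in every phase.** Let $A$ be the event that arm $i$ is pulled fewer than $N_j$ times in phase $j$. On $A$, it is pulled fewer than $n_j/4$ times in that phase.

In $\mathcal E_{i,j}$, a round of phase $k<j$ has conditional expected regret at least $-\varepsilon_k$. A round of phase $j$ has at least $\varepsilon_j\mathbb 1\{i_t\ne i\}$. Thus
$$R_j\ge18R_j\Pr\nolimits_{i,j}(A)-24\sum_{k<j}R_k\ge\big(18\Pr\nolimits_{i,j}(A)-8\big)R_j,$$
so $\Pr_{i,j}(A)\le\frac12$.

Stop the interaction when the learner selects $i$ for the $N_j$-th time in phase $j$, before it sees the loss. If this never happens, stop at the end of the phase. The stopped history determines $A$. It contains at most $N_j-1$ observations whose conditional law differs between $\mathcal E_0$ and $\mathcal E_{i,j}$. By the chain rule, the KL divergence between its two laws is at most
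$$(N_j-1)\cdot2\varepsilon_j\ln\frac{1+2\varepsilon_j}{1-2\varepsilon_j}\le16\varepsilon_j^2(N_j-1)\le\frac18 .$$
Pinsker's inequality gives $\Pr_0(A)\le\frac12+\frac14$. So in $\mathcal E_0$, arm $i$ is pulled at least $N_j/4$ times in expectation during phase $j$.

**Adding the costs.** Summing the regret in $\mathcal E_0$ over arms and phases gives
$$B\ge\frac{K-1}4\sum_j\varepsilon_jN_j\ge\frac{K-1}4\sum_j\min\Big\{6R_j,\frac{n_j}{3072R_j}\Big\}.$$
Since $6R_j/4>B$, every minimum equals its second term. Hence $\sum_jn_j/R_j\le12288B/(K-1)$. ∎

## Appendix B. Proof of Lemma 2

Let $M_s=\min_{w\in\Delta_K}\{\langle w,\sum_{r\le s}g_r\rangle+\Psi_s(w)\}$ and $M_0=0$. Fix $s$, and write $x=w_{s,I}$ and $\psi=\psi_{j(I)}$. Let $D$ denote Bregman divergence.

By the optimality of $w_s$, every $w\in\Delta_K$ satisfies
$$\Big\langle w,\sum_{r\le s}g_r\Big\rangle+\Psi_s(w)\ge\Big\langle w_s,\sum_{r<s}g_r\Big\rangle+\Psi_s(w_s)+\langle w_s,g_s\rangle+D_{\Psi_s}(w,w_s)-\xi_s\frac{x-w_I}x .$$
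The regularizers are nonnegative on $\Delta_K$ and nondecreasing in $s$. The first two terms on the right therefore sum to at least $M_{s-1}$. Also $D_{\Psi_s}(w,w_s)\ge D_\psi(w_I,x)$. It follows that
$$M_s\ge M_{s-1}+\langle w_s,g_s\rangle-\sup_{y>0}h(y),\qquad h(y)=\xi_s\frac{x-y}x-D_\psi(y,x).$$

The function $h$ is concave, and $h'(2x)\le(|\xi_s|-\alpha/2)/x\le0$. We may thus restrict the supremum to $y\le2x$. On this range $\psi''(y)\ge\psi''(2x)\ge\psi''(x)/4$, by the two monotonicity assumptions. Hence
$$h(y)\le\xi_s\frac{x-y}x-\frac{\psi''(x)}8(x-y)^2\le S_s .$$
Sum over $s$ and use $M_n\le\langle u,\sum_sg_s\rangle+\Psi_n(u)$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** Let $N=\lceil T/2\rceil-1$. Assign each $n\in[N]$ with $f(n)<\infty$ to the least $j$ with $f(n)\le R_j$. Let $n_j$ count the integers assigned to $j$.

By monotonicity, $f(n_0+\dots+n_j)\le R_j$. Each $n$ assigned to $j$ has $f(n)\ge R_j/4$. Lemma 1 now gives
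$$\Lambda(f)\le2\sum_{n=0}^N\frac1{f(n)}\le\frac2B+8\sum_j\frac{n_j}{R_j}=O(B/K).$$

**Part (b).** We may assume $B\le T$, since the regret is at most $2T$. Then $K\ln(KT)\le2B$. We compete with
$$u=\Big(1-\frac1T\Big)\mathbf e_i+\frac1{KT}\mathbf 1,$$
whose total loss is within $2$ of that of arm $i$.

*Step 1: the parameters.* We have $\min\{F_j,T\}=\int_0^T\mathbb 1\{f(q)\le R_j\}\,dq$. So each ratio $\min\{F_j,T\}/R_j$ is at most $\Lambda(f)$, and these ratios sum to at most $\frac43\Lambda(f)$. Since $\Lambda(f)\le B/K$ and $B/K\ge1$,
$$1\le b_j\le\frac BK,\qquad\sum_{k\le j}b_k\le\frac{8B}{3K}+j+1.\tag{3}$$

*Step 2: one block.* Condition on all earlier blocks. Regard $I,J\sim w$ and $\delta$ as defined in both types of block, independently of the coin. Put $c_k=0$ unless arm $k$ is played in a repetition block, and let $a_k=c_k/b_{j(k)}$. Write $\bar\ell=\ell+\ell'+\ell''$. Averaging over the two types gives
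$$\mathbb E[g]=\bar\ell-3\langle w,\ell'\rangle\mathbf 1+\mathbb E[a],\qquad \mathbb E[c_k]=\frac{w_kd_k}{2\max\{w_k,1/R_{j(k)}\}}\le\frac{d_k}2.\tag{4}$$

The learner's expected loss in the block is $\langle w,\bar\ell\rangle+Z$, where
$$Z=-\tfrac18\mathbb E[\gamma_I\delta(\ell''_I-\ell''_J)].$$
Write $\ell''_I-\ell''_J=\delta+\zeta$, with $\zeta=(\ell''_I-\ell'_I)+(\ell'_I-\ell_I)-(\ell''_J-\ell'_J)$. Then $\zeta^2\le3(d_I+d_J)$ and $\delta(\delta+\zeta)\ge(\delta^2-\zeta^2)/2$. Therefore
$$Z\le-\tfrac1{16}\mathbb E[\gamma_I\delta^2]+\tfrac3{16}\mathbb E[\gamma_I(d_I+d_J)].$$

In a comparison block, $\xi^2=36\delta^2$. In a repetition block, $d_I\le8$ and $b_{j(I)}\ge1$ give
$$|\xi|\le\sqrt{20d_I}+d_I\le\sqrt{54d_I}.$$
In both cases $|\xi|\le\alpha/2$, so Lemma 2 applies. Since $x^2\psi_j''(x)\ge\alpha(1+\sqrt{q_jx})$, we have $S\le\gamma_I\xi^2/288$. Thus
$$\mathbb E[S]\le\tfrac1{16}\mathbb E[\gamma_I\delta^2]+\tfrac3{32}\mathbb E[\gamma_Id_I].$$
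The terms in $\delta^2$ cancel. With $\bar\gamma=\sum_kw_k\gamma_k$, we obtain
$$Z+\mathbb E[S]\le\sum_kw_kd_k\Big(\frac9{32}\gamma_k+\frac6{32}\bar\gamma\Big).\tag{5}$$

*Step 3: charging the error to the counters.* Since $q_j\ge B^2/K$,
$$\bar\gamma\le\frac{\sqrt K}B\sum_k\sqrt{w_k}\le\frac KB .$$
For an arm $k$ at level $j$, let
$$\lambda_k=\frac{w_k/b_j+1/R_j}{\max\{w_k,1/R_j\}} .$$
We claim that $\lambda_k\ge\max\{\gamma_k,\bar\gamma\}$. If $w_k<1/R_j$, this holds because $\lambda_k\ge1$. Otherwise $\lambda_k=1/b_j+1/(R_jw_k)$. This is at least $K/B$ by (3), and at least $2/\sqrt{q_jw_k}\ge\gamma_k$ by the AM–GM inequality.

By (4), the right side of (5) is therefore at most
$$\frac12\sum_kw_kd_k\lambda_k=\mathbb E\Big[\langle w,a\rangle+\sum_k\frac{c_k}{R_{j(k)}}\Big].$$
Using (4) again, the expected regret of the block against $u$ satisfies
$$\langle w-u,\bar\ell\rangle+Z\le\mathbb E\Big[\langle w-u,g\rangle-S+\sum_kc_k\Big(\frac1{R_{j(k)}}+\frac{u_k}{b_{j(k)}}\Big)\Big].\tag{6}$$

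At level $j$ we have $c_k\le8R_j\le8q_j$. The values that arm $k$ collects at that level thus sum to at most $24q_j$. Their total contribution to (6) is at most $24(b_j+u_kR_j)$. Also $\phi_j(u_k)\le2\alpha(b_j+u_kR_j)$.

Let $\bar j_k$ be the final level of arm $k$. Summing (6) over blocks and applying Lemma 2 gives
$$\mathbb E[\mathrm{Reg}_T(i)]\le6+\alpha K\ln(KT)+(2\alpha+24)\,\mathbb E\sum_k\sum_{j\le\bar j_k}(b_j+u_kR_j).\tag{7}$$

*Step 4: the final levels.* Fix $k$ and let $\theta=\min\{f(P_k/4),T\}$, so that $\theta\ge B$. Let $j^\circ$ be the least $j$ with $R_j\ge\theta$. Then $R_{j^\circ}\le4\theta$.

For $j\ge j^\circ$, either $F_j\ge P_k/4$ or $R_j\ge T$. In both cases $q_j\ge P_k/4$. Condition on the history at the time arm $k$ enters such a level. By (4), the expected sum of its later values $c_k$ is at most $P_k/2\le2q_j$. By Markov's inequality, it leaves the level with probability at most $1/8$. Hence $\Pr(\bar j_k\ge j^\circ+r)\le8^{-r}$, and
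$$\mathbb E[R_{\bar j_k}]\le R_{j^\circ}\sum_{r\ge0}4^r8^{-r}\le8\min\{f(P_k/4),T\}.$$

Jensen's inequality gives $\mathbb E[\bar j_k]=O(\ln T)$. By (3), the terms $b_j$ in (7) have expected sum $O(B+K\ln T)=O(B)$. Since $u_k\le\mathbb 1\{k=i\}+1/(KT)$, the terms $u_kR_j$ have expected sum at most $\frac43(8f(P_i/4)+8)$. As $B\le f(P_i/4)$, the theorem follows. ∎

## Appendix D. Proof of Theorem 5

**Part (a).** Let $(b_j)$ be feasible in the definition of $\Gamma(f)$. The integers $n_j=\lfloor R_jb_j/3\rfloor$ satisfy the hypotheses of Lemma 1(b). Hence
$$\sum_jb_j\le3\sum_j\frac{n_j+1}{R_j}=O(B/K).$$

**Part (b).** Again assume $B\le T$, and take $u$ as in Appendix C. Then $R_L\le\max\{B,2KT/B\}\le2T$, so $L=O(\ln T)$.

*Step 1: the parameters.* Let $z_0,\dots,z_{L-1}\ge0$ satisfy $\sum_{k\le j}z_k^2\le F_j$ for all $j<L$. We claim that $\sum_jz_j\le B/K$.

Suppose not. Multiply the sequence by a factor less than $1$ so that its sum lies in $(B/K,2B/K]$. Each partial sum of squares is now zero or strictly below $F_j$, so $f$ maps it to at most $R_j$. Also $\sum_jR_jz_j\le T$, because $R_j\le KT/(2B)$ for $j<L$. This contradicts $\Gamma(f)\le B/K$.

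The claim shows that $F_j<\infty$ for $j<L$. The minorant $G$ is convex and nonnegative with $G(-1)=0$, so its increments are nonnegative and nondecreasing. Since $\sum_{k\le j}b_k^2=G(j)\le F_j$, the claim applies to $b_0,\dots,b_{L-1}$. In particular $b_0\le\dots\le b_L$.

On each maximal linear piece of $G$, the value $b_j$ is constant, and $G$ equals $F$ at both endpoints. Summing over the pieces gives
$$\sum_{j=0}^{L-1}\frac{F_j-F_{j-1}}{b_j}=\sum_{j=0}^{L-1}b_j\le\frac BK.\tag{8}$$
Here $b_j=0$ implies $F_j=F_{j-1}$, and we read $0/0$ as $0$.

*Step 2: the regularizer.* We have $\phi_j''(x)=\beta_j/(x(x+\beta_j/R_L))$, which meets the requirements of Section 2.2. Integration gives
$$\phi_j(0)=\beta_j\ln(1+4^{L-j})\le2\beta_j(L-j+1),\qquad\phi_j(1)\le\int_{\beta_j/R_j}^\infty\frac{\beta_j}{y^2}\,dy\le R_j .$$
Thus $\sum_{j\le L}\phi_j(0)\le2\sum_{j\le L}b_j\le4B/K$. By convexity, $\phi_j(u_k)\le\phi_j(0)+u_kR_j$. With $\bar j_k$ again denoting final levels,
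$$\Psi_T(u)\le4K\ln(KT)+4B+\frac43\sum_ku_kR_{\bar j_k}.\tag{9}$$

*Step 3: stability.* Lemma 2 applies because $|\xi_t|\le2=\alpha/2$. Since $\beta_k\le b_j$ for $k\le j$,
$$x^2\psi_j''(x)\ge4+\frac{b_jx}{x+b_j/R_L}.$$
So $S_t\le2$ always. If the played arm has level $j$ with $b_j>0$, then also
$$S_t\le\frac{2\xi_t^2}{b_j}+\frac8{R_Lw_{t,I}}.\tag{10}$$
The last term has expected sum at most $8KT/R_L\le16B$ over all rounds. To bound the rest, we split the rounds into three kinds.

1. *The level changes.* There are at most $KL$ such rounds, and each has $S_t\le2$.
2. *The level stays at $j<L$.* For each arm, $|\xi_t|$ sums to at most $F_j-F_{j-1}$ over these rounds. If $b_j=0$, then $\xi_t=0$ and $S_t=0$. Otherwise use $2\xi_t^2\le4|\xi_t|$. By (8), the first terms in (10) total at most $4B$ over all arms and levels.
3. *The level is $L$.* The first term in (10) is at most $8K/B=a_{t,I}$.

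Therefore
$$\mathbb E\sum_tS_t\le2KL+20B+\mathbb E\sum_t\langle w_t,a_t\rangle.\tag{11}$$

*Step 4: the regret.* Given the past and $\ell_t$, the mean of $g_t$ is $\ell_t+a_t$. Moreover,
$$\sum_ta_{t,k}\le\frac{8KT}B\mathbb 1\{\bar j_k=L\}\le16R_{\bar j_k}.$$
When we combine Lemma 2 with (9) and (11), the terms $\langle w_t,a_t\rangle$ cancel. This leaves
$$\mathbb E[\mathrm{Reg}_T(i)]\le O(B)+18\,\mathbb E\sum_ku_kR_{\bar j_k}\le O(B)+18\,\mathbb E[R_{\bar j_i}],$$
where the last step uses $R_L\le2T$.

By the triangle inequality, $W_i\le V_i$. If $\bar j_i\ge1$, then $V_i>F_{\bar j_i-1}$, and so $f(V_i)>R_{\bar j_i}/4$. If $\bar j_i=0$, then $R_{\bar j_i}=B\le f(V_i)$. The theorem follows. ∎

## Appendix E. Proofs of Corollaries 4, 6 and 7

**Proof of Corollary 4.**

1. Here $\Lambda(f)=\frac1\eta\ln(1+\eta T/B)$. With $y=\eta B/K$, Theorem 3(a) gives $\eta^2T/K\le ye^{C_0y}\le e^{(C_0+1)y}$, which is the lower bound. For $B=K\ln T/\eta$ and $\eta\le1$, we have $K\Lambda(f)\le B$, so Theorem 3(b) applies.
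2. Here $B=AK$ and $\Lambda(f)=\Theta(\sqrt{T/K}/A)$. Thus $K\Lambda(f)/B=\Theta(\sqrt{T/K}/A^2)$, and Theorem 3 gives the claim.
3. Here
$$\frac{K\Lambda(f)}B=\int_0^{KT/B^2}\frac{dz}{(1+z)\ln^p(e+z)} .$$
This is uniformly bounded exactly when $p>1$. Apply (2). ∎

**Proof of Corollary 6.** Assume $f(v)<\infty$. Let $\sigma=2C_1B/K$ and $r=\lceil\sigma^2/v\rceil$. Let $j_0$ be the least $j$ with $R_j\ge f(v)$, so that $R_{j_0}\le4f(v)$.

Put $b_j=\sigma/r$ for $j_0\le j<j_0+r$, and $b_j=0$ otherwise. The squares sum to at most $v$, so all the constraints involving $f$ hold. But $\sum_jb_j=\sigma>\Gamma(f)$ by Theorem 5(a). The remaining constraint must therefore fail:
$$T<\sum_jR_jb_j\le\sigma4^rf(v).$$
This gives $f(v)>\frac T{4\sigma}4^{-\sigma^2/v}$, which is the lower bound.

For the converse, let $y=B^2/(K^2v)$ and $R=B+\frac{KT}Be^{-y}$. Let $f$ equal $B$ at $0$, $R$ on $(0,v]$, and $\infty$ beyond $v$. A feasible sequence has $\sum_jb_j^2\le v$, and $b_j=0$ whenever $R_j<R$.

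- If $y\le1$, then $\sum_jb_j\le T/R\le eB/K$.
- If $y>1$, the indices with $R_j>KT/B$ contribute at most $B/K$. At most $1+y\le2y$ other indices have $b_j>0$. By Cauchy–Schwarz, they contribute at most $\sqrt{2yv}=\sqrt2B/K$.

Hence $K\Gamma(f)\le3B$, and Theorem 5(b) applies to $3f$. ∎

**Proof of Corollary 7.** For the upper bound, apply the converse in Corollary 6 with $B=K\sqrt{v\ln T}+K\ln T$. The exponential term is then at most $1$.

For the lower bound, let $B=\mathcal R(v)+K\ln T$. The profile equal to $B$ on $[0,v]$ and to $\infty$ beyond is adaptively achievable. With $y=B^2/(K^2v)$, Corollary 6 gives
$$ye^{Cy}\ge\frac{cT}{Kv}\ge c\sqrt T .$$
Thus $y=\Omega(\ln T)$, that is, $B=\Omega(K\sqrt{v\ln T})$.

This argument uses the algorithm's guarantee only on the environments of Appendix A. In those, every arm has path-length at most $\sum_j(n_j/R_j)^2\le\sum_jb_j^2\le v$, which proves the last claim. ∎
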